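\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\p}{{\mathbf P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Homotopy of the Heymann Bundle and a Sharp Dimension Bound\\ for Heymann's Lemma with Parameters}
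\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many parameters Heymann's lemma tolerates when the number of inputs grows. For a reachable pair $(A,B)$ with $n\ge2$ states and an input direction $v$ with $Bv\neq0$, put $\rho=\rank[B,ABv]$. The Kalman matrix maps the set of feedbacks $F$ that make $(A+BF,Bv)$ reachable to the general linear group. We prove that this map is $(2\rho-4)$-connected over $\C$ and $(\rho-3)$-connected over $\R$. Consequently, for a continuous family of such triples with $\rho\ge s\ge3$, the feedback can be chosen continuously over every compact metric parameter space of dimension at most $2s-4$, respectively $s-3$. No structure indices need to be constant. Both bounds are sharp. The obstruction is a linking number, which for complex families with $m$ inputs, $2\le m\le n$, and constant $v$ over the sphere $S^{2m-1}$ has to be divisible by $m!$. For complex families over an arbitrary compact subset of the plane we obtain a necessary and sufficient condition.
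\end{abstract}

\section{Introduction}

Heymann's lemma \cite{heymann,hautus} reduces multi-input systems to single-input ones: if $(A,B)$ is reachable and $Bv\neq0$, then $(A+BF,Bv)$ is reachable for some $F$. When the system depends continuously on a parameter, one wants $F$ to do the same. Ackermann's formula then assigns any continuous family of characteristic polynomials.

In the theory of systems over rings this reduction, with $v$ left free, is called feedback cyclization. It can fail for real families with a single parameter \cite{bssv}. For positive results over classes of rings we refer to \cite{bku}. The weaker property of pole shifting was studied for families with at most three parameters in \cite{sontagwang}. Ensemble control has renewed the interest in these questions, and families with constant Kronecker indices over an arc are treated in \cite{schoenlein}. The closest work is that of Sch\"onlein and Wirth \cite{sw}. They construct a continuous feedback for complex families with constant Hermite indices \cite[Lemma~3.8]{sw} and, for a prescribed $v$, for complex families over an interval or a circle \cite[Lemma~4.1]{sw}. They also collect the admissible feedbacks into what they call the \emph{Heymann bundle}, pose the problem of finding its sections, and suggest that covering dimension one should be within reach.

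We ask what a single fibre of this bundle looks like. It turns out to approximate the general linear group, and the approximation improves with the number of independent inputs. In the complex case each further input allows two further real parameters, and in the real case it allows one.

Section~\ref{sec:prelim} provides the topological tools. Section~\ref{sec:fibre} studies one fibre, and Section~\ref{sec:families} derives Heymann's lemma for families. In Section~\ref{sec:sharp} we construct an obstruction and show that the dimension bounds are optimal. Section~\ref{sec:plane} solves the section problem in the setting of \cite{sw}, that is, for complex families over compact plane sets. Open questions are collected in Section~\ref{sec:conclusions}, and the Appendix contains the proof of a selection lemma.

\subsection*{Setting and Notation}

Let $\F$ be $\R$ or $\C$, let $\delta=\dim_\R\F$, and let $n\ge2$. The parameter space $\p$ is a compact metric space. We write $C_{n,m}(\p)$ and $C_n(\p)$ for the continuous maps from $\p$ to $\F^{n\times m}$ and $\F^n$. The dimension of a topological space is its covering dimension, and a negative upper bound for it means that the space is empty. Dimensions of $\F$-vector spaces are written $\dim_\F$. The closed unit ball of $\R^i$ is $D^i$, its boundary is $S^{i-1}$, and $^*$ is the conjugate transpose.

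\begin{definition}
A triple $(A,B,v)\in C_{n,n}(\p)\times C_{n,m}(\p)\times C_m(\p)$ is \emph{admissible} if $(A(\theta),B(\theta))$ is reachable and $b(\theta):=B(\theta)v(\theta)\ne0$ for all $\theta\in\p$. For $F\in\F^{m\times n}$ put $A_F=A+BF$ and
\[
R(\theta,F)=\bigl[\,b,\ A_Fb,\ \dots,\ A_F^{n-1}b\,\bigr](\theta),\qquad
E_\theta=\{F\mid \det R(\theta,F)\neq0\}.
\]
We call $E_\theta$ the \emph{Heymann fibre}. A \emph{Heymann feedback} is a $K\in C_{m,n}(\p)$ with $K(\theta)\in E_\theta$ for all $\theta$. A pair $(A,B)$ is \emph{cyclizable} if there is a $v\in C_m(\p)$ for which $(A,B,v)$ is admissible and has a Heymann feedback.
\end{definition}

For constant $v$, Heymann feedbacks are the sections of the Heymann bundle of \cite{sw}. Our results are expressed through
\[
\rho(\theta)=\rank\bigl[B(\theta),\,A(\theta)b(\theta)\bigr]
\qquad\text{and}\qquad
d(s)=\delta(s-1)-2 .
\]
The number $\rho$ equals $\rank B$ or $\rank B+1$. It is at least $2$, since otherwise $\im B$ would be an $A$-invariant line. For $m<n$ a generic constant triple has $\rho=m+1$.

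\subsection*{Novelty and main contribution}

\textit{The fibre.} Theorem~\ref{thm:fibre} states that $R(\theta,\cdot)\colon E_\theta\to\GL_n(\F)$ is $d(\rho(\theta))$-connected. Below this degree the homotopy groups of $E_\theta$ are therefore those given by Bott periodicity, whatever the Hermite and Kronecker indices are. The statement is in the spirit of Segal's theorem on spaces of rational functions \cite{segal}, but the proof rests on a dimension count. Related sets have been studied before, among them the stabilizing gains \cite{bmm}, the gains that assign a similarity class \cite{bpz}, and the space of all reachable pairs \cite{wang}. We know of no earlier result on the higher homotopy groups of $E_\theta$.

\medskip
\textit{The number of parameters.} The table shows the largest $d$ such that the conclusion holds for all $n$, $m$ and all $\p$ with $\dim\p\le d$. Triples are admissible and pairs are pointwise reachable.
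\begin{center}
\begin{tabular}{llcc}
hypothesis at every $\theta$ & conclusion & $\F=\C$ & $\F=\R$\\ \hline
$\rho\ge s$, where $s\ge3$ & a Heymann feedback exists & $2s-4$ & $s-3$\\
$\rank B\ge r$, where $r\ge2$ & $(A,B)$ is cyclizable & $2r-2$ & $r-2$\\
none & either of the two & $1$ & $0$
\end{tabular}
\end{center}
The first two rows are the main result; see Theorem~\ref{thm:main}, Corollary~\ref{cor:free} and Theorem~\ref{thm:sharp}. The last row confirms the suggestion of \cite{sw}. It is much easier and close to what is known over rings \cite{bku,bssv}.

\medskip
\textit{Plane parameter sets.} For $\F=\C$ and compact $\p\subset\C$, Theorem~\ref{thm:plane} decides the existence of a Heymann feedback for every admissible triple. The only obstructions are winding numbers on the set where $\rho=2$.

\section{Preliminaries}\label{sec:prelim}

A space is \emph{$d$-connected} if every map from $S^i$ to it, $-1\le i\le d$, extends to $D^{i+1}$. Thus $(-1)$-connected means nonempty, and for $d\le-2$ there is no condition. A map is \emph{$d$-connected} if all its homotopy fibres are $(d-1)$-connected. Equivalently, it is bijective on $\pi_i$ for $i<d$ and surjective on $\pi_d$, for all base points. Compositions of $d$-connected maps are $d$-connected, and so is any map between $d$-connected spaces. An inclusion $Y'\subset Y$ is $d$-connected if and only if every map $(D^i,S^{i-1})\to(Y,Y')$ with $0\le i\le d$ is homotopic, through maps of pairs, to a map into $Y'$. See \cite[Chapter~4]{hatcher}. The space $\F^q\setminus\{0\}$ is $(\delta q-2)$-connected.

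The Heymann bundle need not be a fibration, because the homotopy type of $E_\theta$ can jump. Openness replaces local triviality. For $\Omega\subset X\times V$ write $\Omega_x=\{y\mid(x,y)\in\Omega\}$. A \emph{section} over $C\subset X$ is a continuous $s\colon C\to V$ with $s(x)\in\Omega_x$. The following is a variant of selection theorems of Michael \cite{michael} and Uspenskij \cite{uspenskij}. It is proved in the Appendix.

\begin{lemma}\label{lem:selection}
Let $X$ be a compact metric space and let $X_0\subset\dots\subset X_N=X$ be closed sets with $\dim(X_j\setminus X_{j-1})\le d_j$ for $j\geq1$, where $d_j\in\Z$. Let $V$ be a Banach space and $\Omega\subset X\times V$ open. If $\Omega_x$ is $(d_j-1)$-connected for all $j\ge1$ and $x\in X_j\setminus X_{j-1}$, then every section over $X_0$ extends to a section over $X$.
\end{lemma}

\begin{corollary}\label{cor:compress}
Let $X$, $X_j$ and $d_j$ be as in Lemma~\ref{lem:selection}. Let $U$ and $V$ be finite-dimensional vector spaces, $\Omega\subset X\times V$ open, and $\phi\colon X\times U\to V$ continuous. Write $\phi_x=\phi(x,\cdot)$ and assume that
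\[
\phi_x\colon\phi_x^{-1}(\Omega_x)\to\Omega_x\quad\text{is $d_j$-connected for }x\in X_j\setminus X_{j-1},\ j\ge1 .
\]
Let $g$ be a section of $\Omega$ over $X$, and let $f_0\colon X_0\to U$ be continuous with $\phi_x(f_0(x))=g(x)$. Then $f_0$ has a continuous extension $f\colon X\to U$ such that $x\mapsto\phi_x(f(x))$ is a section of $\Omega$ which is homotopic to $g$ through sections, relative to $X_0$.
\end{corollary}

\begin{proof}
Let $\Gamma$ be the Banach space of continuous $\gamma\colon[0,1]\to V$ with $\gamma(0)=\gamma(1)=0$. The set of all $(x,f,\gamma)\in X\times U\times\Gamma$ with
\[
(1-\tau)\phi_x(f)+\tau g(x)+\gamma(\tau)\in\Omega_x\qquad\text{for all }\tau\in[0,1]
\]
is open. Its fibre over $x$ is the homotopy fibre of $\phi_x$ over $g(x)$. Now extend the section $(f_0,0)$ by Lemma~\ref{lem:selection}.
\end{proof}

For semialgebraic sets, covering dimension agrees with semialgebraic dimension. By Hardt's triviality theorem \cite[Theorem~9.3.2]{bcr}, the target of a continuous semialgebraic map splits into finitely many pieces over each of which the dimensions of base and fibre add up. Codimensions are always real, and the empty set has infinite codimension.

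\begin{lemma}\label{lem:gp}
Let finitely many semialgebraic sets $\Sigma_j\subset\R^M$ of codimension at least $c_j$ be given. Every continuous $u\colon D^i\to\R^M$ is a uniform limit of continuous maps $\tilde u$ with $\dim\tilde u^{-1}(\Sigma_j)\le i-c_j$ for all $j$.
\end{lemma}

\begin{proof}
We may assume that $u$ is polynomial. The set $\{(t,a)\in D^i\times\R^M\mid u(t)+a\in\Sigma_j\}$ is semialgebraic and homeomorphic to $D^i\times\Sigma_j$, so its dimension is at most $i+M-c_j$. Its fibre over $a$ therefore has dimension at most $i-c_j$ for all $a$ outside a set of dimension less than $M$. Take $\tilde u=u+a$ with a small $a$ outside these finitely many sets.
\end{proof}

\section{The Heymann fibre of a single system}\label{sec:fibre}

In this section $(A,B,v)$ is one admissible triple, and we omit $\theta$. As in \cite{hautus} and \cite[Lemma~3.6]{sw}, we work with input sequences. For $u=(u_1,\dots,u_{k-1})\in(\F^m)^{k-1}$ put
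\begin{equation}\label{eq:x}
x_1=b,\qquad x_{i+1}=Ax_i+Bu_i,\qquad V_k(u)=\operatorname{span}\{x_1,\dots,x_k\}.
\end{equation}
If $V_k(u)+\im B=\F^n$, then the next vector $x_{k+1}$ is unconstrained modulo $V_k(u)$. The key estimate says how rarely this fails.

\begin{lemma}\label{lem:codim}
For $k,j\ge1$ the algebraic set
\[
\Sigma_{k,j}=\{u\in(\F^m)^{k-1}\mid \dim_\F(V_k(u)+\im B)\le n-j\}
\]
has codimension at least $\delta(j+k+\rho-n-2)$.
\end{lemma}

\begin{proof}
Let $I$ be the set of pairs $(u,w)$, where $w$ is a nonzero row vector with $wB=0$ and $wx_1=\dots=wx_k=0$. Over each point of $\Sigma_{k,j}$ the fibre of $I$ has dimension at least $\delta j$. It is therefore enough to prove
\begin{equation}\label{eq:I}
\dim I\le\delta\bigl(m(k-1)+n-k-\rho+2\bigr).
\end{equation}
For $e\ge1$ define spaces of row vectors
\[
W_e=\{w\mid wA^iB=0\text{ for }0\le i<e\},\qquad W_e'=\{w\in W_e\mid wA^eb=0\}.
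\]
Then $W_{e+1}\subset W_e'\subset W_e$ and $\dim_\F W_1'=n-\rho$, while $\dim_\F W_1\le n-\rho+1$. Reachability gives $W_n=\{0\}$. So $I$ is the union of the finitely many sets $I_e=\{(u,w)\in I\mid w\in W_e\setminus W_{e+1}\}$. Fix $e$ with $I_e\neq\emptyset$ and let $(u,w)\in I_e$.

Suppose that $e\ge k$. For $1\le l\le e$ we have $wA^{e-l}\in W_l\setminus W_{l+1}$. Hence $W_1\supsetneq\dots\supsetneq W_e$ and
\[
\dim_\F W_e\le n-\rho+1-(e-1)\le n-k-\rho+2 .
\]
Thus $I_e$ satisfies the bound \eqref{eq:I}.

Suppose that $e<k$. We have $x_i=A^{i-1}b+\sum_{l=1}^{i-1}A^{i-1-l}Bu_l$, so $0=wx_{e+1}=wA^eb$, that is, $w\in W_e'$. Then $wA^{e-l}\in W_l'\setminus W_{l+1}$ for $1\le l\le e$. Hence $W_1'\supsetneq\dots\supsetneq W_e'$ and $\dim_\F W_e'\le n-\rho-(e-1)$. For $1\le l\le k-1-e$ the equation $wx_{e+1+l}=0$ reads
\[
(wA^eB)\,u_l=\text{an affine function of }u_1,\dots,u_{l-1}.
\]
Since $wA^eB\ne0$, these are $k-1-e$ independent affine conditions on $u$ for each fixed $w$. Therefore
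\[
\dim I_e\le\delta\bigl((n-\rho-e+1)+m(k-1)-(k-1-e)\bigr),
\]
which is again the bound \eqref{eq:I}.
\end{proof}

\begin{theorem}[Homotopy of the Heymann fibre]\label{thm:fibre}
Let $(A,B)$ be reachable, $Bv\neq0$ and $\rho=\rank[B,ABv]$. Then the map $R\colon E\to\GL_n(\F)$ is $d(\rho)$-connected.
\end{theorem}

\begin{proof}
Write $B=B'P$ with $B'$ injective and $P$ surjective. The map $F\mapsto PF$ exhibits $E$ as the product of a vector space and the Heymann fibre of $(A,B',Pv)$, and it preserves $R$ and $\rho$. So we may assume that $B$ is injective. Put $d=d(\rho)$.

\emph{Step 1: a filtration of the general linear group.} Let $G_0=\GL_n(\F)$ and, for $1\le k\le n$,
\[
G_k=\{[x_1,\dots,x_n]\in\GL_n(\F)\mid x_1=b,\ \ x_{i+1}-Ax_i\in\im B\text{ for }1\le i<k\}.
\]
The map $F\mapsto(R(F),FR(F)e_n)$ is a homeomorphism $E\to G_n\times\F^m$. Its inverse sends $(X,u_n)$ to $[u_1,\dots,u_n]X^{-1}$, where $u_1,\dots,u_{n-1}$ are determined by \eqref{eq:x}. It remains to show that each inclusion $G_{k+1}\subset G_k$ is $d$-connected.

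The set $G_1$ is a fibre of the bundle $\GL_n(\F)\to\F^n\setminus\{0\}$ given by the first column. The base is $(\delta n-2)$-connected and $\rho\le n$, which settles the case $k=0$.

Now let $1\le k<n$ and $q=n-k$. Consider
\begin{align*}
Y&=\{(u,y)\in(\F^m)^{k-1}\times\F^n\mid x_1,\dots,x_k,\ Ax_k+y\text{ are linearly independent}\},\\
Y'&=\{(u,y)\in Y\mid y\in\im B\}.
\end{align*}
Passing to the first $k+1$ columns defines a map $G_k\to Y$. It is a fibre bundle, being a pullback of the projection of $\GL_n(\F)$ onto the space of $(k+1)$-frames. The preimage of $Y'$ is $G_{k+1}$. By homotopy lifting it suffices to deform a given map
\[
(u,y)\colon(D^i,S^{i-1})\to(Y,Y'),\qquad 0\le i\le d,
\]
into $Y'$ through maps of pairs.

\emph{Step 2: general position for $u$.} Put $\Sigma_0=\Sigma_{k,1}$. For $j\ge1$ let $\Sigma_j$ be the set of $u\in(\F^m)^{k-1}$ with
\[
\dim_\F\bigl(V_k(u)+\F Ax_k+\im B\bigr)\le n-j .
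\]
Then $\Sigma_0\supset\Sigma_1\supset\cdots$, and $\Sigma_{k+1,j}=\Sigma_j\times\F^m$ for $j\ge1$. By Lemma~\ref{lem:codim}, the set $\Sigma_j$ has codimension at least $\delta(j+\rho-1-q)$ for every $j\ge0$.

The set $Y$ is open, and $Y'$ is cut out by a condition on $y$ alone. So a small perturbation of $u$ does not change the homotopy class of the map of pairs. By Lemma~\ref{lem:gp} we may assume that the closed sets $T_j=u^{-1}(\Sigma_j)$ satisfy
\begin{equation}\label{eq:T}
\dim T_j\le d-\delta(j+\rho-1-q)=\delta(q-j)-2,\qquad 0\le j\le q .
\end{equation}
In particular $T_q=\emptyset$.

\emph{Step 3: deformation of $y$.} We now keep $u$ fixed. For $t\in D^i$ let $\Omega_t=\{y\mid(u(t),y)\in Y\}$. Let $Q_t=\F^n/V_k(u(t))$, which has dimension $q$ over $\F$, and let $L_t$ be the image in $Q_t$ of the affine space $Ax_k+\im B$. The affine map $y\mapsto Ax_k+y+V_k(u(t))$ induces homotopy equivalences
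\[
\Omega_t\to Q_t\setminus\{0\},\qquad \Omega_t\cap\im B\to L_t\setminus\{0\}.
\]
If $t\notin T_0$, then $L_t=Q_t$, and the inclusion $\Omega_t\cap\im B\subset\Omega_t$ is a homotopy equivalence.

If $t\in T_j\setminus T_{j+1}$, then the linear span of $L_t$ has dimension $q-j$ over $\F$. Either $0\notin L_t$, and $L_t\setminus\{0\}$ is contractible, or $L_t$ is a linear space of dimension $q-j$. In both cases $L_t\setminus\{0\}$ is $(\delta(q-j)-2)$-connected. So is $Q_t\setminus\{0\}$, and hence so is the inclusion $\Omega_t\cap\im B\subset\Omega_t$.

These connectivities match the dimensions in \eqref{eq:T}. We apply Corollary~\ref{cor:compress} to the filtration
\[
S^{i-1}\subset S^{i-1}\cup T_{q-1}\subset\dots\subset S^{i-1}\cup T_0\subset D^i,
\]
with $\phi_t$ the inclusion $\im B\subset\F^n$ and $g=y$. It deforms $(u,y)$ inside $Y$, relative to $S^{i-1}$, to a map into $Y'$.
\end{proof}

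Together with the periodicity theorem \cite{bott59} this gives the following.

\begin{corollary}
If $\F=\C$ and $0\le i\le2\rho-5$, then $\pi_i(E)$ is $\Z$ for odd $i$ and trivial for even $i$. If $\F=\R$ and $\rho\ge4$, then $E$ has exactly two components, distinguished by the sign of $\det R$.
\end{corollary}

The next example will be needed in Section~\ref{sec:sharp}.

\begin{example}\label{ex:chain}
Let $2\le m<n$ and $p=n-m+1$. Define $A_0e_i=e_{i+1}$ for $i<p$ and $A_0e_i=0$ for $i\ge p$. Let $B_0=[e_1,e_{p+1},\dots,e_n]$ and $v=e_1$. This triple is admissible and has $\rho=m+1$.

Put $N=\operatorname{span}\{e_{p+1},\dots,e_n\}$. For every input sequence, $x_1,\dots,x_p$ is a unitriangular basis modulo $N$. Let $\Pi$ be the projection onto $N$ along $V_p(u)$. For $k\ge p$, the vector $\Pi x_{k+1}-\Pi A_0x_k$ consists of the last $m-1$ entries of $u_k$. We may thus replace these entries by the coordinates $\Pi x_{k+1}$, for $p\le k<n$. The vectors $x_1,\dots,x_n$ are independent exactly when $\Pi x_{p+1},\dots,\Pi x_n$ are. Hence $E$ is homeomorphic to the product of $\GL_{m-1}(\F)$ and a vector space.
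\end{example}

\section{Heymann's lemma for families}\label{sec:families}

We state the main result in a relative form, in which $\rho$ may drop on sets of small dimension.

\begin{theorem}[Heymann's lemma with many parameters]\label{thm:main}
Let $(A,B,v)$ be admissible on $\p$, let $\p_0\subset\p$ be closed, and assume
\[
\dim\{\theta\in\p\setminus\p_0\mid\rho(\theta)=s\}\le d(s)\qquad\text{for }s=2,\dots,n .
\]
A Heymann feedback $K_0$ on $\p_0$ extends to a Heymann feedback $K$ on $\p$ if and only if $R(\cdot,K_0)$ extends to a continuous map $T\colon\p\to\GL_n(\F)$. For each such $T$ one can choose $K$ with $R(\cdot,K)$ homotopic to $T$.

In particular, if $\rho\ge s$ on $\p$ and $\dim\p\le d(s)$, then a Heymann feedback exists.
\end{theorem}

\begin{proof}
The condition is clearly necessary. The sets $\p_0\cup\{\rho\le s\}$, $s=1,\dots,n$, form a closed filtration from $\p_0$ to $\p$. By Theorem~\ref{thm:fibre}, Corollary~\ref{cor:compress} applies with $\Omega=\p\times\GL_n(\F)$, $\phi=R$, $g=T$ and $f_0=K_0$. For the last statement take $\p_0=\emptyset$ and $T=I$.
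\end{proof}

\begin{proposition}\label{prop:low}
If $\dim\p\le\delta-1$, then every admissible triple has a Heymann feedback.
\end{proposition}

\begin{proof}
Each $E_\theta$ is nonempty by Heymann's lemma. Over $\C$ it is also path connected, as the complement of a proper algebraic subset; this is the observation used in \cite[Section~4]{sw}. Apply Lemma~\ref{lem:selection}.
\end{proof}

The problem with a free input direction is a special case of the one with a prescribed direction.

\begin{corollary}\label{cor:free}
Let $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ be pointwise reachable, with $\rank B\ge r$ on $\p$. If $\dim\p\le\max\{\delta r-2,\ \delta-1\}$, then $(A,B)$ is cyclizable.
\end{corollary}

\begin{proof}
The triple $\hat A=\diag(0,A)$, $\hat B=\diag(1,B)$, $\hat v=e_1$ is admissible and has $\hat\rho=\rank B+1$. Since $d(r+1)=\delta r-2$, it has a Heymann feedback $\hat K$ by Theorem~\ref{thm:main} or Proposition~\ref{prop:low}. Write
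\[
\hat K=\begin{pmatrix}k_0&k_1\\ v&K\end{pmatrix},\qquad
\hat A+\hat B\hat K=\begin{pmatrix}k_0&k_1\\ Bv&A+BK\end{pmatrix}.
\]
Suppose that at some $\theta$ a left eigenvector $w$ of $A+BK$ satisfies $wBv=0$. Then $(0,w)$ is a left eigenvector of $\hat A+\hat B\hat K$ that annihilates $e_1$, contrary to the Hautus test. Hence $(A+BK,Bv)$ is pointwise reachable.
\end{proof}

\begin{corollary}[Assignment of the characteristic polynomial]
Under the assumptions of Corollary~\ref{cor:free}, let $p_\theta\in\F[z]$ be monic of degree $n$ with coefficients continuous in $\theta$. Then there is an $L\in C_{m,n}(\p)$ such that $A(\theta)+B(\theta)L(\theta)$ has characteristic polynomial $p_\theta$ for all $\theta\in\p$.
\end{corollary}

\begin{proof}
Take $v$ and $K$ from Corollary~\ref{cor:free} and use Ackermann's formula,
\[
L=K-v\,e_n^\top R(\cdot,K)^{-1}p_\theta(A+BK).\qedhere
\]
\end{proof}

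\section{Spheres and Balls as Parameter Spaces}\label{sec:sharp}

Let $2\le m\le n$. Let $D$ be the closed unit ball of $\F^{1\times m}$ and $S$ its boundary, a sphere of dimension $\delta m-1$. A continuous map $\varphi\colon S\to\F^{1\times m}\setminus\{0\}$ has a Brouwer degree $\deg\varphi$. For $\F=\R$, all degrees, zero counts and cohomology classes in this section are taken modulo $2$.

Let $(A,B)$ be continuous and pointwise reachable on $S$, and extend it continuously to $D$. Let $\F P^{n-1}$ be the projective space of row vectors and $H$ the dual of its tautological line bundle. The expression
\begin{equation}\label{eq:hautus}
(\theta,z,[w])\mapsto\bigl(w(zI-A(\theta)),\ wB(\theta)\bigr)
\end{equation}
defines a section of $H^{\oplus(n+m)}$ over $D\times\F\times\F P^{n-1}$. The rank of the bundle equals the dimension of the base. The zero set is compact, and by the Hautus test it does not meet the boundary.

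\begin{definition}
The \emph{linking number} $\lk(A,B)$ is the algebraic number of zeros of the section \eqref{eq:hautus}, that is, its relative Euler number.
\end{definition}

Thus $\lk(A,B)$ counts the uncontrollable modes enclosed by the family. A homotopy of pointwise reachable pairs on $S$, together with extensions of its two ends to $D$, extends to $D\times[0,1]$ by Tietze's theorem. So $\lk$ does not depend on the extension and is a homotopy invariant. Zero counts add under concatenation, so it defines a homomorphism on $\pi_{\delta m-1}$ of the space of reachable pairs.

Suppose that $A$ is constant with $n$ distinct eigenvalues in $\F$ and left eigenvectors $w_1,\dots,w_n$. Then $w(zI-A)$ has exactly $n$ zeros in $\F\times\F P^{n-1}$. They are nondegenerate, and positive in the complex case. Hence
\begin{equation}\label{eq:diag}
\lk(A,B)=\sum_{j=1}^n\deg(w_jB).
\end{equation}

We use two theorems of Bott \cite{bott58}: the Chern class $c_m$ of a complex vector bundle over $S^{2m}$ is divisible by $(m-1)!$, and $\pi_{2k}(\GL_k(\C))\cong\Z/k!$ for $k\ge1$. Put $\mu=m!$ if $\F=\C$ and $\mu=2$ if $\F=\R$.

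\begin{lemma}\label{lem:similar}
If $(A,B)$ is continuous and pointwise reachable on $S$ and $T\colon S\to\GL_n(\F)$ is continuous, then
\[
\lk(TAT^{-1},TB)\equiv\lk(A,B)\pmod\mu .
\]
\end{lemma}

\begin{proof}
Extend the two pairs to two copies of $D$. Glue the trivial bundles of row vectors over these copies by $w\mapsto wT$. This gives a bundle $\xi$ of rank $n$ over $S^{\delta m}$. The two pairs combine to an endomorphism $w\mapsto w\mathbf A$ of $\xi$ and a bundle map $w\mapsto w\mathbf B$ from $\xi$ to $\F^{1\times m}$.

On the closed manifold $P(\xi)\times\F P^1$, let $H$ and $H'$ be the duals of the tautological line bundles of the two factors. Then
\[
([w],[z_0:z_1])\mapsto(z_1w-z_0w\mathbf A,\ w\mathbf B)
\]
is a section of $(\xi\otimes H\otimes H')\oplus H^{\oplus m}$. It has no zeros with $z_0=0$, and for $z_0=1$ it is \eqref{eq:hautus} over each hemisphere. So the Euler number of this bundle is, up to sign, the difference of the two linking numbers.

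Let $h=c_1(H)$, $t=c_1(H')$ and $c=c_m(\xi)$. For $\F=\R$ use the Stiefel--Whitney classes $\omega_i$ in place of the Chern classes $c_i$. We have $t^2=0$, and the total class of $\xi$ is $1+c$. Moreover $h^n+ch^{n-m}=0$, because $\xi\otimes H$ has a nowhere vanishing section. The Euler class is therefore
\[
\bigl((h+t)^n+c\,(h+t)^{n-m}\bigr)h^m
=t\bigl(nh^{n+m-1}+(n-m)\,c\,h^{n-1}\bigr)=-m\,c\,t\,h^{n-1}.
\]
The difference of the linking numbers is thus $\pm m\,c[S^{\delta m}]$.

For $\F=\C$ this is divisible by $m!$ by Bott's theorem. For $\F=\R$ and even $m$ it vanishes modulo $2$. For $\F=\R$ and odd $m\ge3$, Wu's formula \cite[\S8]{ms} gives $\omega_m=\mathrm{Sq}^1\omega_{m-1}+\omega_1\omega_{m-1}$, which is zero on $S^m$.
\end{proof}

\begin{theorem}[The linking obstruction]\label{thm:link}
Let $2\le m\le n$. If an admissible triple $(A,B,v)$ on $S$ has a Heymann feedback, then
\[
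\lk(A,B)\equiv n\deg(v^*)\pmod\mu .
\]
In particular, if $\F=\C$ and $v$ is constant, then $m!$ divides $\lk(A,B)$.
\end{theorem}

\begin{proof}
Let $K$ be a Heymann feedback and $T=R(\cdot,K)$. The homotopy $(A+\tau BK,B)$ and Lemma~\ref{lem:similar} give $\lk(A,B)\equiv\lk(A',B')$ modulo $\mu$, where $A'=T^{-1}(A+BK)T$ and $B'=T^{-1}B$. These matrices satisfy
\begin{equation}\label{eq:companion}
B'v=e_1,\qquad A'e_i=e_{i+1}\quad(1\le i<n).
\end{equation}
The pairs satisfying \eqref{eq:companion} form a convex set, and all of them are pointwise reachable. One of them is $(C,\,e_1v^*/|v|^2)$, where $C$ is the constant companion matrix with eigenvalues $1,\dots,n$. By \eqref{eq:diag} its linking number is $n\deg(v^*)$.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $m\ge2$ and let $n\ge m+2$ be even.
\begin{enumerate}
\item[(i)] On the sphere of dimension $d(m+1)+1=\delta m-1$ there is an admissible triple $(A,B,e_1)$ with $\rank B\equiv m$ and $\rho\equiv m+1$ such that $(A,B)$ is not cyclizable.
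\item[(ii)] For $\F=\C$ there is an admissible triple $(A,B,e_1)$ on the ball $D^{2m-1}$ with $\rho\equiv m+1$ that has no Heymann feedback.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $A=\diag(1,\dots,n)$. For $i<n$ let the $i$th row of $B(\theta)$ be $(1,i^2,i^3,\dots,i^m)$, and let the last row be $\theta\in S$. The eigenvalues are distinct and no row vanishes, so the pair is pointwise reachable. Up to the order of the columns, the first $m+1$ rows of $[B,ABe_1]$ form a Vandermonde matrix. Hence $\rho\equiv m+1$ and $\rank B\equiv m$. By \eqref{eq:diag} we have $\lk(A,B)=1$. As $n$ and $\mu$ are even, Theorem~\ref{thm:link} excludes a Heymann feedback for every $v\in C_m(S)$.

(ii) Let $\mathcal R$ be the set of reachable complex pairs with $\rank[B,ABe_1]=m+1$. It is Zariski open, hence path connected. Take the pair $(A_0,B_0)$ of Example~\ref{ex:chain} as base point. Let $\mathcal E\to\mathcal R$ be the Heymann bundle for $v=e_1$, and let $E_0\simeq\GL_{m-1}(\C)$ be its fibre over the base point. By (i) there is a class $\alpha\in\pi_{2m-1}(\mathcal R)$ with linking number $1$. Represent it by a family on $D^{2m-1}$ that equals $(A_0,B_0)$ on the boundary.

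A Heymann feedback for this family would define a class $\gamma\in\pi_{2m-1}(\mathcal E,E_0)$ that projects to $\alpha$. In the exact sequence
\[
\pi_{2m-1}(\mathcal E)\to\pi_{2m-1}(\mathcal E,E_0)\to\pi_{2m-2}(E_0)\cong\Z/(m-1)!
\]
the class $(m-1)!\,\gamma$ comes from $\pi_{2m-1}(\mathcal E)$. So some family on $S$ with linking number $(m-1)!$ has a Heymann feedback for $v=e_1$. This contradicts Theorem~\ref{thm:link}, since $m!$ does not divide $(m-1)!$.
\end{proof}

\begin{remark}
Part (i), with $s=m+1$ and $r=m$, shows that the first two rows of the table in the introduction are optimal. The example persists under small perturbations, because $\lk$ is a homotopy invariant. For the last row we adapt an example from \cite{bssv}. On $\{\theta\in\F\mid|\theta|\le1\}$ take
\[
A(\theta)=\begin{pmatrix}0&0\\ \theta&0\end{pmatrix},\qquad B(\theta)=\begin{pmatrix}1&0\\0&1-|\theta|^2\end{pmatrix}.
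\]
The triple $(A,B,e_1)$ is admissible. For any $v$ and $F$ we have $\det R=\theta v_1^2$ when $|\theta|=1$. If this does not vanish on the boundary, then it changes sign over $\R$ and has odd winding number over $\C$. So $(A,B)$ is not cyclizable.
\end{remark}

\section{Plane Sets as Parameter Spaces}\label{sec:plane}

Let $\F=\C$, let $\p\subset\C$ be compact, and let $(A,B,v)$ be admissible. Consider the closed sets
\[
Z=\{\theta\in\p\mid\rho(\theta)=2\},\qquad Z_1=\{\theta\in\p\mid\rank B(\theta)=1\}\subset Z .
\]
Over $Z$, the orthogonal complement of $b$ in $\im[B,Ab]$ is a complex line bundle. It is trivial, since $\check H^2(Z;\Z)=0$ for a compact plane set. Choose a continuous unit section $y$ and define on $Z$
\[
\alpha=y^*Ab,\qquad\beta=y^*B,\qquad\Delta=\det[\,b,\ y,\ Ay,\ \dots,\ A^{n-2}y\,].
\]
Then $Z_1$ is the zero set of $\beta$.

\begin{lemma}\label{lem:power}
For $\theta\in Z$ and all $F$ we have $\det R(\theta,F)=\Delta\cdot(\alpha+\beta Fb)^{n-1}$, and $\Delta(\theta)\ne0$.
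\end{lemma}

\begin{proof}
Put $U_1=\C b$ and $U_k=\operatorname{span}\{b,y,\dots,A^{k-2}y\}$ for $k\ge2$. Since $Ab\in U_2$ and $\im B\subset U_2$, we have $A_FU_k\subset U_{k+1}$. With $\ell=\alpha+\beta Fb$ we have $A_Fb\in\ell y+U_1$. Induction gives $A_F^kb\in\ell A^{k-1}y+U_k$ for all $k\ge1$, and the formula follows. Since $E_\theta$ is nonempty, $\Delta(\theta)\neq0$.
\end{proof}

\begin{theorem}[Sections over plane sets]\label{thm:plane}
An admissible complex triple on a compact set $\p\subset\C$ has a Heymann feedback if and only if there is a continuous $\ell\colon Z\to\C\setminus\{0\}$ such that
\begin{enumerate}
\item[(a)] $\ell=\alpha$ on $Z_1$, and
\item[(b)] $\Delta\,\ell^{\,n-1}$ extends to a continuous function $\p\to\C\setminus\{0\}$.
\end{enumerate}
In particular, a Heymann feedback exists if $\rho\ge3$ on $\p$.
\end{theorem}

\begin{proof}
If $K$ is a Heymann feedback, take $\ell=\alpha+\beta Kb$. By Lemma~\ref{lem:power}, the extension in (b) is $\det R(\cdot,K)$.

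Conversely, let $\ell$ be given. For $\eps>0$ define on $Z$
\[
K_0=\frac{(\ell-\alpha)\,\beta^*b^*}{(|\beta|^2+\eps)\,|b|^2},\qquad
\ell_\eps=\alpha+\beta K_0b=\ell-\frac{\eps\,(\ell-\alpha)}{|\beta|^2+\eps}.
\]
By (a), the function $\ell-\alpha$ vanishes where $\beta$ does. So $\ell_\eps\to\ell$ uniformly on the compact set $Z$ as $\eps\to0$. For small $\eps$ we can write $\ell_\eps=\ell e^\psi$ with $\psi$ continuous, and $\psi$ extends to $\p$. By Lemma~\ref{lem:power} and (b), $K_0$ is then a Heymann feedback on $Z$, and $\det R(\cdot,K_0)$ has a continuous extension $\varphi\colon\p\to\C\setminus\{0\}$.

The map $R(\cdot,K_0)\diag(\varphi^{-1},1,\dots,1)$ sends $Z$ into the open set $O=\{M\mid\operatorname{Re}\det M>0\}$. This set is the product of $\operatorname{SL}_n(\C)$ and a half-plane, so it is $1$-connected. Since $\dim\p\le2$, Lemma~\ref{lem:selection} extends the map to $\p\to O$. Hence $R(\cdot,K_0)$ extends to $\p\to\GL_n(\C)$. As $d(s)\ge2$ for $s\ge3$, Theorem~\ref{thm:main} with $\p_0=Z$ completes the proof.
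\end{proof}

The next example shows that $\rho$ cannot be replaced by $\rank B+1$ in Theorem~\ref{thm:main}, even when $B$ and $v$ are constant.

\begin{example}
Let $\p$ be the closed unit disc, $n\ge3$ and $k\ge0$. Put $B=[e_1,e_2]$, $v=e_1$ and
\[
Ae_1=(1-|\theta|^2)e_3,\qquad Ae_2=\theta^ke_3,\qquad Ae_i=e_{i+1}\ \ (3\le i<n),\qquad Ae_n=0 .
\]
This triple is admissible. Here $Z$ is the unit circle and $Z_1$ is empty. With $y=e_2$ we get $\Delta=\theta^{k(n-2)}$. Condition (b) says that $\Delta\ell^{n-1}$ has winding number zero. Hence a Heymann feedback exists if and only if $n-1$ divides $k$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

The Kalman matrix identifies the Heymann fibre with the general linear group in a range of homotopy groups determined by $\rank[B,ABv]$. This gives the exact number of parameters for which a rank condition guarantees a continuous Heymann feedback, over both fields and with prescribed or free input direction. For complex families over plane sets it leads to a complete criterion.

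Two questions remain at the critical dimension. Theorem~\ref{thm:link} gives a necessary condition, and we have not determined for which families it is also sufficient. In addition, for $m\ge2$ we proved sharpness on balls only for complex families with prescribed direction. In the other cases our counterexamples live on spheres.

\section{Appendix}

We use two classical facts. A continuous map from a closed subset of a metric space to a Banach space extends continuously \cite{dugundji}. In a compact metric space of dimension at most $d$, every closed set has arbitrarily small open neighbourhoods whose boundaries have dimension at most $d-1$ \cite[Chapter~1]{engelking}.

\begin{proof}[Proof of Lemma~\ref{lem:selection}]
By extending over one $X_j$ at a time we may assume $N=1$. We use induction on $d=d_1$, for all $X$ and $V$ simultaneously. For $d<0$ there is nothing to prove.

Let $d\ge0$. Extend the given section to a continuous map $X\to V$. As $\Omega$ is open, the extension is a section on a closed neighbourhood of $X_0$. The fibres outside $X_0$ are nonempty. So the rest of $X$ is covered by finitely many closed sets $M\subset X\setminus X_0$, each of which carries a constant section $a$. It suffices to show that a section $s$ over a closed set $C$ extends to $C\cup M$.

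Extend $s$ to a continuous map on $X$. Choose a relatively open set $W\subset M$ containing $C\cap M$ such that $s$ is a section over $\overline W$ and $L=\overline W\setminus W$ has dimension at most $d-1$. Let $\Gamma$ be the Banach space of continuous $\gamma\colon[0,1]\to V$ that vanish at both ends, and put
\[
\Omega'=\{(x,\gamma)\in M\times\Gamma\mid(1-\tau)s(x)+\tau a+\gamma(\tau)\in\Omega_x\text{ for all }\tau\in[0,1]\}.
\]
This set is open. For $x\in L$ its fibre is the space of paths in $\Omega_x$ from $s(x)$ to $a$, which is $(d-2)$-connected. By the induction hypothesis, $\Omega'$ has a section $x\mapsto\gamma_x$ over $L$. Extend it continuously to $M$. It remains a section on a relatively open neighbourhood $O$ of $L$.

Choose a continuous $\chi\colon M\to[0,1]$ with $\chi=0$ on $L$ and $\chi=1$ on $M\setminus O$. Define
\[
\tilde s(x)=\begin{cases}s(x),&x\in C\cup\overline W,\\
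(1-\chi(x))\,s(x)+\chi(x)\,a+\gamma_x(\chi(x)),&x\in M\setminus W.\end{cases}
\]
The two closed sets meet in $L$, where the formulas agree. The second formula lies in $\Omega_x$ for $x\in O$ by the choice of $\gamma_x$, and it equals $a$ for $x\notin O$. So $\tilde s$ is a section over $C\cup M$ that extends $s|_C$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bpz} I.~Baraga\~na, F.~Puerta, and I.~Zaballa. A local parametrization of the state-feedback matrices in the pole assignment problem. arXiv:2511.20029, 2025.

\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, Berlin, 1998.

\bibitem{bott58} R.~Bott. The space of loops on a Lie group. \emph{Michigan Math. J.}, 5:35--61, 1958.

\bibitem{bott59} R.~Bott. The stable homotopy of the classical groups. \emph{Ann. of Math.}, 70:313--337, 1959.

\bibitem{bku} J.~Brewer, D.~Katz, and W.~Ullery. Pole assignability in polynomial rings, power series rings, and Pr\"ufer domains. \emph{J. Algebra}, 106:265--286, 1987.

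\bibitem{bmm} J.~Bu, A.~Mesbahi, and M.~Mesbahi. On topological and metrical properties of stabilizing feedback gains: the MIMO case. arXiv:1904.02737, 2019.

\bibitem{bssv} R.~Bumby, E.~D. Sontag, H.~J. Sussmann, and W.~Vasconcelos. Remarks on the pole-shifting problem over rings. \emph{J. Pure Appl. Algebra}, 20:113--127, 1981.

\bibitem{dugundji} J.~Dugundji. An extension of Tietze's theorem. \emph{Pacific J. Math.}, 1:353--367, 1951.

\bibitem{engelking} R.~Engelking. \emph{Dimension Theory}. North-Holland, Amsterdam, 1978.

\bibitem{hatcher} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem{hautus} M.~L.~J. Hautus. A simple proof of Heymann's lemma. \emph{IEEE Trans. Automat. Control}, 22:885--886, 1977.

\bibitem{heymann} M.~Heymann. Comments ``On pole assignment in multi-input controllable linear systems''. \emph{IEEE Trans. Automat. Control}, 13:748--749, 1968.

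\bibitem{michael} E.~Michael. Continuous selections II. \emph{Ann. of Math.}, 64:562--580, 1956.

\bibitem{ms} J.~W. Milnor and J.~D. Stasheff. \emph{Characteristic Classes}. Princeton University Press, 1974.

\bibitem{schoenlein} M.~Sch\"onlein. Feedback equivalence and uniform ensemble reachability. \emph{Linear Algebra Appl.}, 646:175--194; arXiv:2106.00658, 2021.

\bibitem{sw} M.~Sch\"onlein and F.~Wirth. Ensemble feedback methods for families of linear systems. arXiv:2606.22192, 2026.

\bibitem{segal} G.~Segal. The topology of spaces of rational functions. \emph{Acta Math.}, 143:39--72, 1979.

\bibitem{sontagwang} E.~D. Sontag and Y.~Wang. Pole shifting for families of linear systems depending on at most three parameters. \emph{Linear Algebra Appl.}, 137--138:3--38, 1990.

\bibitem{uspenskij} V.~V. Uspenskij. A selection theorem for $C$-spaces. \emph{Topology Appl.}, 85:351--374, 1998.

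\bibitem{wang} Y.~Wang. Transversality methods for homotopy groups of stable loci in affine GIT quotients. arXiv:2508.06213, 2025.

\end{thebibliography}
\end{document}
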